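# Approximate Synthesis in Stochastic SMT and Rare Observations in Linear Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider loop-free programs over bounded linear real arithmetic that draw uniform samples, make real-valued choices, and condition on observations. Choices may depend on earlier samples only. The value of a program is the supremum, over strategies, of the conditional probability of acceptance.

We show that approximating the value, as a gap problem, is complete for alternating exponential time with polynomially many alternations. It is therefore polynomial-time equivalent to deciding quantified linear real arithmetic. No lower bound on the probability of the observations is assumed, and no elementary bound can be imposed without changing the value. There are programs with $O(k)$ variables, binary choices, and value $1$ in which every strategy achieving $2/3$ makes that probability at most the reciprocal of a tower of $k$ exponentials. If a lower bound valid for all strategies is given in binary, the gap problem is complete for exponential-time Arthur–Merlin games.

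**Keywords:** #SMT · stochastic satisfiability · synthesis · conditioning · probabilistic programming

## 1 Introduction

Model counting turns questions about probabilistic programs into questions about formulas. Chistikov, Dimitrova, and Majumdar [9] used it to estimate the value of a loop-free program with polynomially many calls to an SMT solver. In their setting, nondeterminism is resolved after all samples are drawn, and the probability of passing the observations is bounded away from zero. For choices interleaved with samples they refer to Papadimitriou's PSPACE-completeness theorem [21], which concerns finite domains. They leave approximate synthesis open.

We ask what happens in their theory $\mathsf{RA}$ of bounded linear real arithmetic when both features are dropped. A strategy then sees only the past, but it can raise the conditional probability of acceptance by making the observations unlikely. *How unlikely might it have to make them, and can the value still be estimated by solving a formula?* Even computability is unclear, since trying out strategies gives only lower bounds.

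The observations may have to be non-elementarily unlikely. Nevertheless, approximate synthesis reduces in polynomial time to a single sentence of quantified linear real arithmetic, and the converse reduction also holds.

### Techniques

The discretization in [9] has an additive error, which here would have to be non-elementarily small. We use coordinates in which all probability densities are polynomials without subtraction, so that rounding causes only a relative error. A strategy becomes a finite tree labelled with logarithms of coordinates.

This tree can still be enormous. The main step shows that, if it cannot be pruned, then one of its subtrees can be repeated at arbitrarily many scales until the copies outweigh everything else. Linear inequalities certify that such repetition is possible. The algorithm searches for these certificates by approximate counting, and never constructs the strategy.

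### Related work

Stochastic SMT was introduced with finite quantifier domains [13], and Gao and Fränzle [16] gave a solving procedure for continuous ones. Maximum model counting [14] treats one block of Boolean choices. Maximal conditional probabilities have been studied for finite Markov decision processes [2, 5], and discrete programs with nondeterminism and conditioning in [18]. Recent volume algorithms for SMT formulas [23] involve no strategies. We know of no earlier result implying that our gap problem is decidable. For comparison with the tower bound, concurrent reachability games can require doubly exponentially small probabilities [19].

Our coordinates refine the decomposition of Ferrante and Rackoff [11], and our algorithm uses Stockmeyer's approximate counting [24].

The hardness proofs assemble known tools. Storing exponentially long strings in reals goes back to Fischer and Rabin [12]. Ivanov and de Rougemont [20] showed that real messages let an additive verifier read exponentially remote digits; with [3], this already yields NEXP-hardness. Our version of their protocol follows the proofs of exponentiation in [22, 8]. Our treatment of long random strings follows Drucker [10].

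### Contributions

1. We determine the complexity of approximate synthesis over $\mathsf{RA}$ with arbitrary interleaving and conditioning (Theorem 1). The upper bound is the main result.
2. We show that near-optimal strategies can need non-elementarily rare observations (Theorem 2).
3. We determine the complexity when the probability of the observations has a given lower bound (Theorem 3).

## 2 The Approximate Synthesis Problem

### Preliminaries: two exponential classes

*Exponential* means at most $2^{\mathrm{poly}}$ in the input length, and *doubly exponential* means at most $2^{2^{\mathrm{poly}}}$.

The class $\mathbf{AEXP}_{\rm poly}$ consists of the languages decided by alternating machines in exponential time with polynomially many alternations. By Berman's theorem [7] and padding, the truth of arbitrarily quantified sentences of linear real arithmetic is complete for it. The class $\mathbf{AMEXP}\supseteq\mathbf{NEXP}$ consists of the promise problems with a two-message, bounded-error Arthur–Merlin protocol running in exponential time. All reductions are polynomial-time many-one.

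### Stochastic sentences and programs

A *stochastic sentence* has the form
$$\Phi=Q_1x_1\cdots Q_nx_n.\ (\varphi_{\rm acc},\varphi_{\rm rej}),\qquad Q_i\in\{\exists,\mathsf R\}.$$
The variables range over $[0,1]$. Both formulas are Boolean combinations of linear inequalities with integer coefficients written in binary.

If $Q_i=\mathsf R$, then $x_i$ is sampled uniformly and independently. If $Q_i=\exists$, then a *strategy* $\sigma$ chooses $x_i$ as a Borel function of $x_1,\dots,x_{i-1}$. A run is *rejected* if it satisfies $\varphi_{\rm rej}$, *accepted* if it satisfies only $\varphi_{\rm acc}$, and *blocked* otherwise. Blocking models a failed observation.

Let $\mathrm{acc}(\sigma)$ and $\mathrm{rej}(\sigma)$ be the probabilities of acceptance and rejection, and let $\mathrm{term}(\sigma)$ be their sum. Define
$$\mathrm{val}(\Phi)=\sup\{\mathrm{acc}(\sigma)/\mathrm{term}(\sigma):\mathrm{term}(\sigma)>0\},\qquad \sup\emptyset=0 .$$

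**Example 1.** Choose $z$, sample $u,v$, and observe $u\le z$. Accept if $v>z$, and reject otherwise. A choice $z>0$ terminates with probability $z$ and achieves $1-z$. The value is $1$ and is not attained.

Consider a loop-free program with linear assignments and tests, observations, and samples and choices from bounded intervals. To turn it into a sentence, list its samples and choices in topological order. Append existential variables for the visited locations and computed values, rescaled to $[0,1]$, and reject if these are inconsistent. Rejection is the worst outcome, so lying about them never helps. Samples on unexecuted branches act as independent coins, which do not help either, by averaging. We therefore describe sentences as programs when convenient.

### Approximate synthesis

An instance of *approximate synthesis* consists of $\Phi$ and rationals $0<p<p'<1$ in binary. The task is to distinguish $\mathrm{val}(\Phi)\ge p'$ (yes) from $\mathrm{val}(\Phi)\le p$ (no).

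**Theorem 1.** *Approximate synthesis is solvable in $\mathbf{AEXP}_{\rm poly}$, and is hard for this class for every fixed $p<p'$. In particular, an instance can be mapped in polynomial time to a sentence of quantified linear real arithmetic that is true for yes-instances and false for no-instances.*

It follows that no randomized polynomial-time algorithm with an NP oracle solves the problem. Such an algorithm would give $\mathbf{AEXP}_{\rm poly}\subseteq\Sigma_3^p$, contradicting the time hierarchy theorem for $\Sigma_3$ machines.

Let $\mathrm{tow}(1)=2$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$.

**Theorem 2.** *For each $k\ge15$ there is a sentence of size $\mathrm{poly}(k)$, with $O(k)$ variables, only binary choices, and value $1$, such that every strategy with $\mathrm{acc}\ge\frac23\,\mathrm{term}$ has $\mathrm{term}\le1/\mathrm{tow}(k)$.*

**Theorem 3.** *Suppose the input includes a rational $\theta>0$ in binary, with the promise that $\mathrm{term}(\sigma)\ge\theta$ for all $\sigma$. Then approximate synthesis is $\mathbf{AMEXP}$-complete. Hardness holds for every fixed $p<p'$, even without blocked runs.*

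## 3 Proof Techniques

This section proves the upper bound in Theorem 1. The proofs of Lemmas 2, 3, and 6 are in the Appendix.

A strategy *beats* $\mu$ if $\mathrm{acc}>\mu\cdot\mathrm{rej}$. Put $\lambda=(p+p')/(2-p-p')$, and let $C$ be an absolute constant fixed below. Choose a rational $\delta>0$ of polynomial length such that $q=1+\delta$ satisfies $q^{Cn^2}\le2$ and
$$\frac p{1-p}<\lambda q^{-Cn^2}<\lambda q^{Cn^2}<\frac{p'}{1-p'} .$$
In a yes-instance some strategy beats $\lambda q^{Cn^2}$. In a no-instance none beats $\lambda q^{-Cn^2}$. All thresholds $\mu$ below lie within a constant factor of $\lambda$.

### 3.1 Coordinates without subtraction

Let $\Lambda_n$ be the maximum of $n$ and the absolute values of the coefficients in $\Phi$. Put $\Lambda_{i-1}=2\Lambda_i^2$. Let $F_i$ be the set of all affine forms in $x_1,\dots,x_i$ with integer coefficients of absolute value at most $\Lambda_i$. Both $\Lambda_i$ and $|F_i|$ are doubly exponential.

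A form in $F_i$ that contains $x_i$ has a *root*: the affine function of $x_1,\dots,x_{i-1}$ at which it vanishes. The constants $0$ and $1$ are roots. Eliminating $x_i$ between two forms gives a form in $F_{i-1}$. Hence the signs of the forms in $F_{i-1}$ determine the order of the roots, including ties. Among tied roots we keep the one with the lexicographically first form.

A *segment* is a pair $(\alpha,\beta)$ of consecutive roots in $[0,1]$, in either order. If $Q_i=\exists$, we also allow $\alpha=\beta$. Write
$$x_i=(1-t_i)\alpha_i+t_i\beta_i .$$
By induction on $i$, for parameters in $(0,1)$ the signs of the forms in $F_i$ depend only on the first $i$ segments. So do the segments available next and, for $i=n$, the outcome.

Parameters $t_i\in(0,\frac12]$ suffice to describe every choice. They describe almost every sample uniquely, with density $|\beta_i-\alpha_i|\,dt_i$. For a sequence of segments, put
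$$D(t)=\prod_{i:\,Q_i=\mathsf R}|\beta_i-\alpha_i| .$$

**Lemma 1.** *$D$ is a polynomial with nonnegative rational coefficients in the quantities $t_j$ and $1-t_j$, of degree at most $n-j$ in the $j$th pair. It can be computed from the segments in exponential time.*

*Proof.* By induction, $x_i$ is affine in each of $t_1,\dots,t_i$ separately. Since $\beta_i-\alpha_i$ has constant sign, $f=|\beta_i-\alpha_i|$ is affine in each of $t_1,\dots,t_{i-1}$. Thus
$$f(t)=\sum_{v\in\{0,1\}^{i-1}}f(v)\prod_{j<i}t_j^{v_j}(1-t_j)^{1-v_j},$$
and $f(v)\ge0$ by continuity. Multiply these expansions. ∎

### 3.2 From strategies to finite plans

Put $\tau_m=q^{-m}/2$ and call $(\tau_{m+1},\tau_m]$ *zone* $m$. Let $m_0$ be least with $\tau_{m_0}\le\delta^22^{-n-2}$; it is exponential. A *common move* is a segment together with a zone $m<m_0$. A *rare move* is a segment alone. Equipped with a *label* $s\in\mathbb N$, it stands for zone $m_0+s$. Common moves also carry labels, which have no effect.

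We round $D$ as follows. For $t_j$ in zone $m$, replace $t_j$ by $\tau_m$. Replace $1-t_j$ by $1-\tau_m$ if $m<m_0$, and by $1$ otherwise. Each quantity changes by a factor of at most $q$. By Lemma 1, $D$ changes by a factor of at most $q^{n^2}$.

Multiplying the rounded density by the lengths of the sampled zones gives the *weight* of a sequence of labelled moves:
$$w(s)=\sum_{a\in\{0,\dots,n\}^n}c_a\,q^{-a\cdot s},\qquad c_a\ge0. \tag{1}$$
The $c_a$ are rationals of exponential length that depend only on the moves. We use (1) for real labels too.

A *plan* is a finite tree with all leaves at depth $n$. Each node of depth $i\ge1$ carries an available move for $x_i$ and a real label $s_i\ge0$. A node of depth $i-1$ has the following children.

- If $Q_i=\exists$, it has exactly one child.
- If $Q_i=\mathsf R$, it has exactly one child for each common move. For each rare move it has any number of children, possibly none, with labels at mutual distance at least $1$. These last children are called *optional*.

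Deleting an optional node with its subtree leaves a plan. A *term* is a leaf together with a nonzero summand of its weight (1). Terms inherit the outcome of their leaf. A plan *beats* $\mu$ if its accepting weight exceeds $\mu$ times its rejecting weight.

**Lemma 2.** *(a) If a strategy beats $\mu q^{2n^2}$, then a plan beats $\mu$. (b) If a plan beats $\mu q^{4n^2}$, then a strategy beats $\mu$.*

Part (b) explains why rare samples are optional: after such a sample, a strategy can imitate its response to a common one at negligible cost.

### 3.3 From plans to certificates

A *system* on a plan has one unknown $h$ and an unknown label for each non-root node. It requires all labels to be nonnegative. It also has finitely many inequalities $\pm(a\cdot s-h)\ge b$, each belonging to a term. Here $s$ lists the labels on the path to that term's leaf.

**Lemma 3.**

*(a) Suppose all $b$ are $0$. Let $y=(h,s_1,\dots,s_i)$ list $h$ and the labels on the path to a given node. There is a set $G$ of linear forms, with integer coefficients of absolute value at most $\Lambda_0$, such that $y$ extends to a solution if and only if $g(y)\ge0$ for all $g\in G$. Any assignment that violates no inequality by more than $K$ has $g(y)\ge-\Lambda_0K$ for all $g\in G$.*

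*(b) Suppose the plan has doubly exponentially many nodes and the $b$ are integers of exponential length. Add constraints $s(u_{l+1})\ge s(u_l)+1$ along some disjoint sequences of siblings. If the resulting system is solvable, it has a rational solution with entries of exponential length.*

The bounds in (a) do not depend on the size of the plan. In what follows, "below $v$" means in the subtree rooted at $v$.

**Definition.** A *certificate for $\mu$* consists of a plan, nodes $v_0,\dots,v_r$, and a set $P$ of accepting terms below $v_r$. The node $v_0$ is the root, and each further $v_j$ is an optional node strictly below $v_{j-1}$. Every optional node lies on the path to $v_r$ or below $v_r$. Two conditions must hold.

- **(C1)** The weight of $P$ exceeds $\mu$ times the rejecting weight below $v_r$.
- **(C2)** For each $j=1,\dots,r$ there are a real $h_j$ and nonnegative labellings $d_j,d_j'$, with no spacing requirement. They agree outside the subtree of $v_j$ and satisfy $d_j'(v_j)\ge d_j(v_j)+1$. For both $d\in\{d_j,d_j'\}$,
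$$a\cdot d\le h_j\ \text{ on }P,\qquad a\cdot d\ge h_j\ \text{ on the rejecting terms below }v_{j-1}.$$

Condition (C2) lets the subtree of $v_j$ slide across scales without losing weight relative to the rejections below $v_{j-1}$.

**Lemma 4.** *If there is a certificate for $\mu$, then a plan beats $\mu$.*

*Proof.* Choose integers $\omega_r,\omega_{r-1},\dots,\omega_1\ge2$ in this order, each sufficiently large in terms of the certificate and the earlier choices. Replace the subtree of $v_j$ by $\omega_j$ copies, indexed by $k_j\in\{\omega_j+1,\dots,2\omega_j\}$, nesting these replacements. Give a copy of a node $u$ the label
$$s(u)+\sum_{j=1}^r\bigl((\omega_j^2-k_j)\,d_j(u)+k_j\,d_j'(u)\bigr). \tag{2}$$
This is well defined, since the $j$th summand does not depend on $k_j$ unless $u$ is below $v_j$.

We first check the spacing. Sibling copies of $v_j$ have labels at least $1$ apart, by (C2). For two optional siblings with the same move below $v_r$, let $\Delta_j,\Delta_j'$ be the differences of their labels under $d_j,d_j'$. If these all vanish, their distance is unchanged. Otherwise take the least $j$ with $(\Delta_j,\Delta_j')\ne(0,0)$. As $\omega_j\to\infty$, the quantity $|(\omega_j^2-k_j)\Delta_j+k_j\Delta_j'|$ tends to infinity uniformly in $k_j$. All other contributions are bounded in terms of $\omega_{j+1},\dots,\omega_r$. So we have a plan.

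Multiply all weights by $q^{\sum_j\omega_j^2h_j}$, and put $\Omega=\prod_j\omega_j$. By (C2), each of the $\Omega$ copies of a term in $P$ weighs at least as much as the original. Each copy of a rejecting term below $v_r$ weighs at most as much as the original. By (C1), these terms contribute at least $\gamma\Omega$ to $\mathrm{acc}-\mu\cdot\mathrm{rej}$, for a fixed $\gamma>0$.

Any other rejecting term lies below $v_{j-1}$ but not below $v_j$, for some $j$. It has at most $\Omega/\omega_j$ copies. The first $j$ summands in (2) do not increase its normalized weight, so that weight is bounded in terms of $\omega_{j+1},\dots,\omega_r$. By the choice of the $\omega_j$, all such terms together weigh less than $\gamma\Omega/\mu$. ∎

**Lemma 5.** *If a plan beats $\mu$, then there is a certificate for $\mu/q$ with doubly exponentially many nodes.*

*Proof.* The plan itself is a certificate with $r=0$. Let $S$ denote the number of terms below $v_r$. We show the following for a suitable doubly exponential $S_0$:

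> A certificate for $\mu$ with $S>S_0$ can be turned into a certificate for $\mu(1-1/S)$ in which either $r$ is larger, or $r$ is unchanged and $S$ is at least halved.

This suffices. We have $r\le n$, so repeating the step loses a factor of at worst $1-2(n+1)/S_0\ge1/q$. At the end there are at most $S_0$ terms below $v_r$. Elsewhere, each node has at most one child per move.

*An approximate solution.* Let $W$ be the weight of $P$. Remove from $P$ all terms lighter than $W/S^2$. Then (C1) holds for $\mu'=\mu(1-1/S)$. Every rejecting term below $v_r$ weighs less than $W/\mu$. Consider the system
$$a\cdot s\le h\ \text{ on }P,\qquad a\cdot s\ge h\ \text{ on the rejecting terms below }v_r. \tag{3}$$
Take the current labels and $h=-\log_qW$. By (1), they violate (3) by at most $K=K_1\log S$, where $K_1$ is exponential.

*Generic nodes.* Put $\Gamma=(n+1)(n+1)!\,\Lambda_0^{n+2}$. Call an optional node of depth $i$, strictly below $v_r$, *generic* if
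$$|g(h,s_1,\dots,s_i)|>\Gamma K$$
for every linear form $g$ that contains $s_i$ and has integer coefficients of absolute value at most $\Lambda_0$. Split the terms below $v_r$ into the subtrees of the topmost generic nodes and a remainder. The inequality (C1) for $\mu'$ is additive, so it holds for at least one of these parts.

*Case 1: it holds for the remainder.* Delete the generic subtrees, restricting $P$ and all labellings accordingly. For a given parent below $v_r$ and a given rare move, each surviving optional child has its label within $\Gamma K$ of one of at most $(2\Lambda_0+1)^{n+1}$ numbers. These labels are at least $1$ apart. Hence at most $(E\log S)^n$ terms remain below $v_r$, where $E$ is doubly exponential. This is at most $S/2$ for all $S$ above a doubly exponential $S_0$.

*Case 2: it holds for the subtree of a generic node $v$, of depth $i$.* Put $v_{r+1}=v$ and restrict $P$ to the terms below $v$. Delete all optional nodes that are neither on the path to $v$ nor below $v$. The old labellings still satisfy (C2), so it remains to find the new pair.

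Apply Lemma 3(a) to $v$ and what is left of (3). Let $y^*$ be the current value of $y$. Then $g(y^*)\ge-\Lambda_0K$ for all $g\in G$. If $g\in G$ contains $s_i$, genericity therefore gives $g(y^*)>\Gamma K$.

Such a $g$ cannot vanish on the whole cone defined by $G$. Otherwise, by the theorems of Farkas and Carathéodory, $-g$ is a nonnegative combination of at most $n+1$ linearly independent members of $G$. By Cramer's rule its coefficients are at most $(n+1)!\,\Lambda_0^{n+1}$. This gives $g(y^*)\le\Gamma K$, a contradiction.

Adding one witness for each such $g$, we obtain a point $y$ of the cone where all of them are positive. After scaling $y$, we can increase its last coordinate by $1$ without leaving the cone. Extend both points to solutions of (3). Each inequality involves just one path, so we may use the same extension outside the subtree of $v$. These solutions provide $d_{r+1}$, $d_{r+1}'$, and $h_{r+1}$. ∎

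### 3.4 Searching for a certificate

**Lemma 6.** *For an absolute constant $C'$, there is an $\mathbf{AEXP}_{\rm poly}$ algorithm with the following behaviour. It accepts if there is a certificate for $\lambda q^{C'n^2}$ within the size bound of Lemma 5. It rejects if there is no certificate for $\lambda q^{-C'n^2}$.*

Take $C=C'+4$. In a yes-instance, Lemmas 2(a) and 5 supply a certificate, and the algorithm accepts. Conversely, if it accepts, Lemmas 4 and 2(b) give a strategy beating $\lambda q^{-Cn^2}$, so the input is not a no-instance. This proves the upper bound in Theorem 1. The reduction to a single sentence follows from Berman's theorem.

## 4 A Worked-Out Example: A Tower of Exponentials

We prove Theorem 2, which shows that the nested repetition in Lemma 4 reflects real behaviour. Each exponential comes from the identity
$$\mathrm{area}\{(x,y)\in[0,1]^2:xy\le z\}=z\,(1+\ln(1/z)).$$

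### The program

The statement `offer` lets the strategy either continue or block the run. For a monomial $M$, the statement `stop(o, M)` draws a fresh sample for each factor of $M$, observes that each sample is at most its factor, and ends with outcome `o`. It thus produces `o` with probability $M$ and blocks otherwise, using only linear tests.

Put $z_0=1$, $Z=z_1\cdots z_k$, and $\rho_j=Z\,z_1\cdots z_j/z_{j-1}$. The program, with its loop unrolled, is:

```
z_1, ..., z_k ~ Uniform(0,1);  offer
for j = k down to 1:
    with probability 1/2:  stop(reject, rho_j)
    x_j, y_j ~ Uniform(0,1);  offer
i ~ Uniform({0, ..., k})
if i = 0:  stop(accept, Z)
else:      stop(reject, x_i y_i Z / z_i)
```

All arguments of `stop` are monomials of degree at most $2k$. A run executes at most one `stop`, so these statements can share $2k$ final samples. The sentence therefore has $O(k)$ variables. Write $L_j=1+\ln(1/z_j)$.

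### The value is 1

Fix $\eta\in(0,1)$, and continue in stage $j$ exactly when $x_jy_j\le\eta z_j$. This has probability $a_j\ge\eta z_jL_j$. Given $z$, the acceptance probability is
$$A=2^{-k}a_1\cdots a_k\,Z/(k+1).$$
The last line rejects with probability at most $k\eta A$. Stage $j$ rejects with probability at most
$$a_{j+1}\cdots a_k\,\rho_j\le\frac{2^k(k+1)\,\eta^{-k}}{z_{j-1}L_j}\,A .$$
This is at most $\eta A$ if $z_j$ is small enough in terms of $z_{j-1}$. The vectors $z$ satisfying all these conditions form a set of positive measure. At the first offer, continue only on that set. Then $\mathrm{acc}>0$ and $\mathrm{rej}\le2k\eta\cdot\mathrm{acc}$. Letting $\eta\to0$ shows that the value is $1$.

### Good strategies almost never terminate

Let $V_j$ be the optimal value of $\mathrm{acc}-\mathrm{rej}$ from the start of stage $j$, given the earlier samples. Stage $0$ consists of the last three lines. Then
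$$V_0=\frac Z{k+1}\Bigl(1-\sum_{i=1}^k\frac{x_iy_i}{z_i}\Bigr),\qquad V_j=\frac{I_j-\rho_j}2,\qquad I_j=\iint\max(0,V_{j-1})\,dx_j\,dy_j .$$
By induction and the area identity, $I_j$ vanishes unless $x_iy_i\le z_i$ for all $i>j$, and
$$I_j\le\frac Z{k+1}\prod_{l\le j}z_lL_l .$$
If $V_j>0$, then $V_{j-1}$ is positive somewhere and $I_j>\rho_j$. So $V_k>0$ forces
$$L_1\cdots L_j>\frac{k+1}{z_{j-1}}\ge16\,e^{L_{j-1}-1}\qquad(j=1,\dots,k).$$

In particular $L_1>16$. For $L\ge16$ we have $16e^{L-1}/L^2\ge2^L\ge L^2$. Induction now gives $L_j>2^{L_{j-1}}$ and $L_1\cdots L_j\le L_j^2$. Hence $L_k>\mathrm{tow}(k+2)$, and so $z_k<1/\mathrm{tow}(k+2)$.

Since $V_k\le1$, every strategy has $\mathrm{acc}-\mathrm{rej}\le1/\mathrm{tow}(k+2)$. If $\mathrm{acc}\ge\frac23\,\mathrm{term}$, then $\mathrm{term}\le3(\mathrm{acc}-\mathrm{rej})\le1/\mathrm{tow}(k)$. This proves Theorem 2. ∎

## 5 Hardness of Synthesis for Probabilistic Programs

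We view the program as a verifier and the strategy as a prover. The verifiers below use coins, Boolean computation, comparisons, and addition modulo $1$. They therefore unroll into linear programs of polynomial size. A chosen value $1$ is replaced by $0$. The $j$th *digit* of $x\in[0,1)$ is $\lfloor2^jx\rfloor\bmod2$.

### 5.1 Reading remote digits

**Lemma 7** (cf. [20, 22, 8]). *There is a program of size $\mathrm{poly}(m,k)$ that, given $x\in[0,1)$ and $1\le j\le2^m$, either rejects or returns a bit. Under some strategy it always returns the $j$th digit of $x$. Under any strategy it returns a wrong bit with probability at most $m^22^{-k}$.*

*Proof.* Work in $\mathbb R/\mathbb Z$. A *claim of order $l$* is a pair $(u,v)$, and it is true if $v=2^{2^l}u$. The true claims form a subgroup. Claims of order $0$ are checked directly.

To check a claim of higher order, start with $k$ copies of it. Given $k$ claims $(u,v)$ of order $l>0$, ask for a value $w$ for each. This gives $2k$ claims $(u,w),(w,v)$ of order $l-1$. Replace them by the sums of $k$ independent random subsets, and repeat. If an old claim was false, so is one of the $2k$ claims. Each subset sum is then false with probability at least $1/2$. So a false claim of order $l$ passes with probability at most $l2^{-k}$.

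Following the binary expansion of $j-1$, at most $m$ claims of order below $m$ determine $2^{j-1}x\bmod1$. Compare this number with $1/2$. ∎

### 5.2 Programs with observations

Take a language in $\mathbf{AEXP}_{\rm poly}$. By the Cook–Levin construction, membership is expressed by a formula
$$\exists Y_1\forall Y_2\cdots\exists Y_m\ \psi,\qquad Y_i\in\{0,1\}^N .$$
Here $m$ is polynomial, $N$ is exponential, and $\psi$ is a 3-CNF whose clauses are computable from their indices in polynomial time. Add unit clauses saying that the first $mN$ digits of a further number $z$ are zero. Repeat clauses so that their number $M$ is a power of two.

The program first lets the strategy choose $z$. It obtains each $Y_i$ in turn as the first $N$ digits of a real, chosen for $\exists$ and sampled for $\forall$. It then samples a clause and reads its digits by Lemma 7, with total error at most $1/2$. It rejects if the reading fails or the clause is violated. Otherwise it samples $u,u'$, observes $u\le z$ and $u'\le p/(2M)$, and accepts.

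If the formula is true, the strategy takes $z=2^{-mN-1}$ and plays to win. It is never rejected and is accepted with positive probability, so the value is $1$.

If the formula is false, every strategy has $\mathrm{acc}\le zp/(2M)$. There are two cases.

- If $z\ge2^{-mN}$, a unit clause is violated, so $\mathrm{rej}\ge1/(2M)$.
- If $z<2^{-mN}$, note that the samples follow a winning strategy of the universal player with probability at least $2^{-mN}$. So $\mathrm{rej}\ge2^{-mN}/(2M)$.

In both cases $\mathrm{acc}\le p\cdot\mathrm{rej}$, and the value is at most $p$. This completes the proof of Theorem 1. ∎

### 5.3 Programs without observations

Take a problem in $\mathbf{AMEXP}$ and an input $w$. Let $X_w\subseteq\{0,1\}^N$ be the set of Arthur's messages to which Merlin has an accepted reply. We may assume that $X_w=\{0,1\}^N$ for yes-instances [15]. Repeating the protocol along an expander walk [1], we may also assume that $N$ is large and that $X_w$ has density at most $2^{-\gamma N}$ for no-instances, with $\gamma>0$ constant. For a small constant $\kappa>0$, the strings within Hamming distance $\kappa N$ of $X_w$ then have density at most $2^{-\gamma N/2}$.

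We use proofs of proximity [6]. If the relation $Y\in X_w$ is decidable in nondeterministic time $T\ge N$, there is a verifier running in time $\mathrm{poly}(|w|,\log T)$ with oracle access to $Y$ and to a proof. For $Y\in X_w$ it always accepts some proof. If $Y$ is farther than $\kappa N$ from $X_w$, it accepts each proof with probability at most $1/2$.

The program samples a real whose first $N$ digits are $Y$. The strategy chooses a real whose digits are the proof. The program runs the verifier a constant number of times, answering its queries by Lemma 7, and accepts if all runs accept. Otherwise it rejects. Yes-instances have value $1$. In no-instances each of the three sources of error can be made less than $p/3$. This proves the hardness part of Theorem 3. The upper bound is in Appendix A.4.

## 6 Concluding Remarks

The reduction of approximate counting to satisfiability extends to interleaved choices and arbitrarily rare observations, provided the solver handles quantifiers. The value can be estimated in elementary time even when every good strategy relies on non-elementarily rare events.

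### Further directions

*Binary choices.* The hardness proofs use real-valued choices, whereas Theorem 2 does not. For binary choices with real samples and observations, we know only that the complexity lies between PSPACE [21] and $\mathbf{AEXP}_{\rm poly}$.

*Exact values.* Our algorithm needs the gap between $p$ and $p'$. Logarithms already appear in Section 4, and we do not know whether $\mathrm{val}(\Phi)\ge p$ is decidable.

## A Appendix: Technical Proofs

### A.1 Strategies and plans (Lemma 2)

Write a strategy in the coordinates of Section 3.1. Its acceptance and rejection probabilities are sums of integrals of $D$ over the sampled parameters. Rounding changes each by a factor of at most $q^{n^2}$.

(a) Describe each sampled $t_i$ by its zone and its relative position $\xi_i\in(0,1]$ in that zone. For fixed $\xi$, the strategy determines a tree like a plan, except that each rare move at a sampling node occurs with all labels $0,1,2,\dots$.

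The rounded value of $\mathrm{acc}-\mu\cdot\mathrm{rej}$ is the average over $\xi$ of the same quantity for these trees. It is positive, so it is positive for some tree. In that tree, select finitely many accepting leaves that outweigh $\mu\cdot\mathrm{rej}$. Delete every optional node that is not on a path to one of them. What remains is a plan beating $\mu$.

(b) Round all labels down to integers. This preserves the spacing and multiplies each weight by a factor in $[1,q^{n^2}]$.

Now fill in the missing optional children, working upwards from the leaves. Under each missing child, put a copy of the already completed subtree of its sibling with the same segment and zone $0$. This is legal, because available moves and outcomes depend only on segments.

In the copy, the rounded pair $(t_i,1-t_i)$ changes from $(\frac12,\frac12)$ to some $(\tau_m,1)$. By Lemma 1 the rounded density grows by a factor of at most $2^n$. The rare zones have total length $\tau_{m_0}\le\delta^22^{-n-2}$, while zone $0$ has length at least $\delta/4$. So the copies add at most $\delta$ times the sibling's rejecting weight.

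Over all levels, the rejecting weight grows by a factor of at most $q^n$, and the accepting weight does not decrease. The completed tree defines a strategy, which chooses the upper end of each prescribed zone. The total loss in the ratio is at most $q^{n^2+n+2n^2}\le q^{4n^2}$. ∎

### A.2 Elimination on a tree (Lemma 3)

(a) Apply Fourier–Motzkin elimination to the labels off the given path, deepest nodes first. We maintain the following invariant. When a node of depth $j$ is reached, every inequality containing its label involves only $h$ and the labels on the path to that node. Its coefficients are integers bounded by $\Lambda_j$, and the given assignment violates it by at most $\Lambda_jK$.

Each new inequality is the sum of two old ones, with positive integer multipliers at most $\Lambda_j$. Since $2\Lambda_j^2=\Lambda_{j-1}$, the invariant persists. The remaining inequalities form $G$.

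(b) Eliminate a whole sequence of siblings at once, treating any other node as a sequence of length one. Given the labels above, each $s(u_l)$ has finitely many lower and upper bounds. Choosing the labels in order, each as small as possible, shows the following. The sequence is feasible exactly when, for all $l\le l'$, each lower bound for $u_l$ plus $l'-l$ is at most each upper bound for $u_{l'}$.

After clearing denominators, these conditions again have coefficients bounded by $\Lambda_{j-1}$. If the plan has $\nu$ nodes, a bound $B$ on the right-hand sides becomes $2\Lambda_jB+\Lambda_j^2\nu$. All lengths therefore stay exponential.

Finally, choose for $h$ an endpoint of its feasible interval, or $0$ if there is no endpoint. Assign least feasible labels from the root downwards. Each label is one of the lower bounds plus an integer of size at most $\nu$. Along a path, the common denominator and the bound on magnitudes grow by doubly exponential factors at each of $n$ levels. ∎

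### A.3 The search (Lemma 6)

*Shortening the labels.* Take a certificate for $\mu$ with at most $S_0$ terms below $v_r$. Let $W$ be the weight of $P$ and put $h=-\log_qW$. The *excess* of a term is $e=a\cdot s-h$, and its normalized weight is $c_aq^{-e}$.

By (C1), there is an exponential integer $K$ such that $e\ge-K$ on $P$ and on the rejecting terms below $v_r$. Enlarge $K$ so that $e\ge K$ implies normalized weight at most $\delta/(2S_0(1+\mu))$. Remove from $P$ the terms with $e>K$. Impose the spacing constraints of the plan, in the current order of siblings, together with
$$a\cdot s-h\le\lceil e\rceil\ \text{ on }P,\qquad a\cdot s-h\ge\min(\lfloor e\rfloor,K)\ \text{ on the rejecting terms below }v_r .$$
The current labels solve this system. In any solution, $P$ has normalized weight at least $q^{-2}$, and those rejecting terms have total normalized weight less than $q^2/\mu$. By Lemma 3(b) and rounding down, we obtain integer labels of exponential length satisfying (C1) for $\mu q^{-4-n^2}$.

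Condition (C2) for a given $j$ is also a system of the kind in Lemma 3(b). To see this, duplicate the subtree of $v_j$ and put one spacing constraint between the two copies of $v_j$. So $h_j,d_j,d_j'$ can be taken of exponential length too. Fix an exponential bound on all these lengths.

*An expression of depth $O(n)$.* The algorithm guesses the path to $v_r$ with all its labels, the positions of the $v_j$, and the numbers $h_j$. It checks that $d_j'(v_j)\ge d_j(v_j)+1$. Each node now carries an integer label and $2r$ further labels, subject to $d_j=d_j'$ outside the subtree of $v_j$.

A leaf receives the score given by the first applicable rule:

- $-\infty$ if one of its rejecting terms violates (C2);
- $0$ if it is blocked or is not below $v_r$;
- $-\lambda$ times its weight if it is rejecting;
- otherwise, the weight of those of its terms that satisfy the inequalities required of $P$ in (C2).

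The guess extends to a certificate for $\lambda$, within the length bound, exactly when the best total score is positive. This score is computed recursively, with the guessed children forced along the guessed path.

At a choice node, maximize over moves and labels. At a sampling node, sum over the common moves, maximizing over labels for each, and add the guessed child if it is optional. At a sampling node below $v_r$, also sum over rare moves and integer labels. Each such summand is the maximum of $0$ and the best score over the $2r$ further labels.

This is an expression in maxima and sums, of depth $O(n)$, whose nodes have names of exponential length. Whether a segment is available can be checked with constantly many alternations: set all earlier parameters to $\frac12$ and quantify over $F_i$.

*Approximate evaluation.* We use floating-point numbers with exponents of exponential length. Leaf scores can be computed within a factor $q$ in exponential time, by repeated squaring. Maxima and occurrences of $-\infty$ are found by binary search with existential queries.

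For sums we use Stockmeyer's theorem [24] in relativized form. The size of a set $X\subseteq\{0,1\}^N$ can be approximated within a factor $1+\varepsilon$ in deterministic time $\mathrm{poly}(N,1/\varepsilon)$, with a $\Sigma_2^p$ oracle relative to $X$.

Treat the positive and the negative summands separately. In each group, find the largest magnitude, and round all members to integer multiples of a unit smaller by a suitable doubly exponential factor. Their sum is then a count, which we approximate. This gives each group's sum within a factor $q$. Subtract, and round within a factor $q$.

The result is a sum of the children's computed scores with multipliers in $[q^{-2},q^2]$. Positive multipliers distribute over sums and maxima. Hence the computed root score is the exact score after each leaf has been multiplied by a factor $q^{\pm O(n)}$. Accepting when it is positive gives both guarantees of the lemma.

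Each level computes a total function in exponential time, with constantly many alternations, relative to the next level. To remove the oracle, guess its answers and universally select one to verify. Each branch then makes at most one recursive call. So the running times of the levels add up, and there are $O(n)$ alternations. ∎

### A.4 The upper bound in Theorem 3

Put $c=(p+p')/2$. Modify the sentence so that a blocked run is accepted with probability $c$ and rejected otherwise. The new value is $c+\sup_\sigma(\mathrm{acc}-c\cdot\mathrm{term})$. It is at least $c+\varepsilon$ for yes-instances and at most $c-\varepsilon$ for no-instances, where $\varepsilon=\theta(p'-p)/2$.

Let $W_i(x_1,\dots,x_i)$ be the optimal acceptance probability from a given history. Fix the first $i$ segments and a continuation strategy written in coordinates. By Lemma 1, its acceptance probability is a polynomial of degree at most $n$ in $t_i$, with values in $[0,1]$ on $(0,1)$. By Markov's inequality for polynomials, it is $n^2$-Lipschitz. The same then holds for the supremum $W_i$.

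Consequently $W_{i-1}$ is the supremum or the integral of $W_i$ over $x_i$, according to $Q_i$. For the integral, use one near-optimal continuation on each of finitely many small intervals. Also, $W_i$ has total variation at most $(n^2+2)|F_i|$ in $x_i$.

Define a finite game as follows. For a sample, Arthur sends a random dyadic number with $B$ bits. This changes the integral by at most $(n^2+2)|F_i|2^{-B}$. For a choice, Merlin sends a rational in $[0,1]$ whose denominator is at most $M\Lambda_i^2$ times the product of the earlier denominators. These rationals include all roots and all points with $t_i$ a multiple of $1/M$. So the supremum changes by at most $n^2/M$.

With exponential $B$ and $M$, the total error is below $\varepsilon/2$, and all messages have exponential length.

Finally, consider any $n$-round public-coin protocol with verification time $T\ge n$ and a gap of at least $1/T$ between completeness and soundness. Parallel repetition and round reduction turn it into a two-message, bounded-error protocol with time $T^{O(n)}$ [4, 17]. Here $T$ is exponential, and so is $T^{O(n)}$. ∎
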